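# Detecting Spillovers Between Autoregressive Duration Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the interaction between two markets can be learned from a common observation window $[0,T]$ when each follows an autoregressive conditional duration (ACD) model with infinite mean. For the first-order exponential model with tail indices $\kappa_1,\kappa_2\in(0,1)$, the answer is yes if and only if $\kappa_1+\kappa_2\ge1$. Below this threshold, the law of two independent markets is equivalent, on the entire half-line, to the law under any bounded, short-lived spillover between their intensities. No test is then consistent, although the parameters of each market are estimated at their usual rates. At or above the threshold we give a strongly consistent estimator of the spillover and derive its distribution under the null hypothesis and local alternatives. Above the threshold its rate is $T^{(\kappa_1+\kappa_2-1)/2}$ and its limit is mixed normal. At the threshold its rate is $\sqrt{\log T}$ and its limit is Student's $t$ with two degrees of freedom. The proofs rest on a strong renewal theorem for ACD processes, which we establish for every tail index in $(0,1)$.

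## 1 Introduction

Transaction times are usually recorded for several assets over the same period. A basic question about such data is whether trading in one asset affects trading in another. When durations have finite means, every market is busy for a positive fraction of the time, and one expects a long enough sample to settle the matter.

Recent work on the ACD model of Engle and Russell (1998) has moved away from finite means. Cavaliere, Mikosch, Rahbek and Vilandt (2024, 2025, 2026) develop likelihood theory for durations observed over a fixed time span, including the case of infinite expectation. Cavaliere, Rahbek and Vilandt (2026), henceforth CRV, add a bootstrap theory and apply it to five cryptocurrency funds observed over the same 35 trading days. All five point estimates lie in the infinite-mean region. The funds are analyzed one at a time, and for that purpose the theory is reassuring: an infinite mean slows the estimator down, but inference remains valid. We ask whether the same is true for a parameter that links two markets.

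To fix ideas, let the durations in market $j=1,2$ have tail index $\kappa_j\in(0,1)$, so that the number of trades up to time $T$ is of order $T^{\kappa_j}$. Suppose that a trade in market 2 multiplies the intensity of market 1 by $e^{\delta}$ for the next $h$ units of time. Information about $\delta$ comes from *coincidences*, that is, trades in market 1 that closely follow a trade in market 2. Both markets, however, are dormant most of the time. If market $j$ trades near time $t$ with probability of order $t^{\kappa_j-1}$, the expected number of coincidences is of order

$$
\int_1^T t^{\rho-1}\,dt,\qquad \rho=\kappa_1+\kappa_2-1. \tag{1.1}
$$

This can stay bounded although both markets supply infinitely many observations.

Our main contribution is to show that the sign of $\rho$ decides what can be learned. If $\rho<0$, spillovers cannot be detected consistently by any method, even when all ACD parameters are known. If $\rho\ge0$, they can be estimated consistently, even when all ACD parameters are unknown. In the second case we obtain the exact local rate and limit law, a test with standard normal critical values, and a counterpart of the fixed-count bootstrap of CRV.

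The main difficulty is that (1.1) presupposes a *local* limit theorem. The existing theory describes the total number of trades, which does not determine the probability of a trade in a window of fixed length. Even for i.i.d. durations, the passage from the global to the local statement can fail when $\kappa\le1/2$; see Garsia and Lamperti (1962), Erickson (1970), Doney (1997) and Caravenna and Doney (2019). Whenever $\rho\le0$, at least one market is in that range. Long ACD durations also come in clusters. We prove the local theorem for all $\kappa\in(0,1)$, with a bound that is uniform over initial conditions.

The paper relates to several literatures. Multivariate models for trading times include Russell (1999), Engle and Lunde (2003) and Bowsher (2007). Striaukas and Roth (2026) allow for covariates in infinite-mean ACD models. Their covariates are observed at each event of a single market, and their rates are governed by its total count. The index $\kappa_1+\kappa_2-1$ is classical for intersections of regenerative sets and of renewal processes with independent increments; see Hawkes (1977) and Alexander and Berger (2016). Harris and Keane (1997) use such intersections to decide whether a bias at hidden renewal times can be detected. Gouëzel (2011) proves strong renewal theorems for a class of dynamical systems. Mittag-Leffler limits for null recurrent Markov processes go back to Darling and Kac (1957); see Höpfner and Löcherbach (2003) for martingales. We use the splitting method of Athreya and Ney (1978) and Nummelin (1984), in the retrospective form of Mykland, Tierney and Yu (1995). To our knowledge, neither a local renewal theorem for infinite-mean ACD processes nor a limit on the detection of spillovers between them has been obtained before.

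Section 2 sets out the model and the known results that we use. Section 3 contains the local renewal theorem and the threshold. Section 4 treats inference, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** We write $\overset{d}{\to}$ for convergence in distribution, $\mathbb I$ for an indicator, and $\pi(\varphi)=\int\varphi\,d\pi$. The letter $K$ denotes a finite positive constant that may depend on the model parameters and may change between occurrences.

## 2 Model and known asymptotics

### 2.1 A single market

Events occur at times $0=t_0<t_1<\cdots$, and $n(t)$ counts those in $(0,t]$. The durations $x_i=t_i-t_{i-1}$ satisfy

$$
x_i=\psi_i\varepsilon_i,\qquad \psi_i=\omega+\alpha x_{i-1}, \tag{2.1}
$$

with i.i.d. standard exponential $\varepsilon_i$. Equivalently, the conditional intensity is $\lambda(t)=1/\psi(t)$, where $\psi(t)=\omega+\alpha x_{n(t-)}$. Put $\theta=(\omega,\alpha)'$. When two markets are present, all symbols carry an index $j=1,2$.

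**Assumption 2.1.** *In each market, $\omega>0$ and $1<\alpha<e^{\gamma}\simeq1.78$, where $\gamma$ is Euler's constant. The initial durations $x_0$ of the two markets are independent, and each is drawn from the stationary law $\pi$ of its recursion (2.1).*

The tail index $\kappa$ is the positive root of $\alpha^\kappa\Gamma(1+\kappa)=1$, and Assumption 2.1 says that $0<\kappa<1$. We use the following known results:

$$
\pi(x,\infty)\sim c_\kappa x^{-\kappa},\qquad
\frac{n(T)}{T^\kappa}\overset{d}{\to}\zeta,\qquad
\hat\theta_{n(T)}-\theta=O_p(T^{-\kappa/2}). \tag{2.2}
$$

Here $c_\kappa>0$, and $\zeta^{-1/\kappa}$ is a strictly positive $\kappa$-stable variable. The estimator $\hat\theta_{n(T)}$ is the maximum likelihood estimator (MLE) over a compact subset of $(0,\infty)^2$ with $\theta$ in its interior. See Cavaliere et al. (2024) and CRV, Section 2. In addition, $n^{-1/\kappa}\max_{i\le n}x_i$ converges in law to a Fréchet variable (de Haan, Resnick, Rootzén and de Vries, 1989).

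Let $a(t)=t-t_{n(t-)}$ be the time since the last event. The pair $z=(\psi,a)\in[\omega,\infty)\times[0,\infty)$ is a Markov state. Under the law $\mathbb P_z$, the first event arrives after an exponential waiting time with mean $\psi$. The duration it completes is $a$ plus this waiting time, and (2.1) applies thereafter. For a pair of states, $\mathbb P_z$ denotes the product law.

### 2.2 Spillovers

Fix $h>0$, and let $I(t)=\mathbb I(a_2(t)\le h)$ indicate that market 2 has traded recently. Under $\mathbb P^\delta$, market 2 follows (2.1) and, given its path, market 1 has intensity

$$
e^{\delta I(t)}\lambda_1(t),\qquad \delta\in\mathbb R. \tag{2.3}
$$

The markets are independent when $\delta=0$. Define the number of coincidences and the corresponding exposure by

$$
C(T)=\int_0^T I(t)\,dn_1(t),\qquad J(T)=\int_0^T I(t)\lambda_1(t)\,dt .
$$

The likelihood ratio of $\mathbb P^\delta$ to $\mathbb P^0$ on $[0,T]$ is

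$$
\Lambda_T=\exp\{\delta C(T)-(e^\delta-1)J(T)\}. \tag{2.4}
$$

Let $\hat J(T)$ be $J(T)$ evaluated at an estimator of $\theta_1$. The natural estimator and score statistic are

$$
\hat\delta_T=\log\frac{C(T)}{\hat J(T)},\qquad
\tau_T=\frac{C(T)-\hat J(T)}{\hat J(T)^{1/2}}. \tag{2.5}
$$

One choice for the estimator of $\theta_1$ is the single-market MLE. A second choice, which we can show to be consistent for every $\delta$, uses only times at which $I(t)=0$. Let $B_1=[0,1]$ and $B_2=[2,3]$. Write $x(t)=x_{1,n_1(t-)}$ and $H_l(t)=\mathbb I(I(t)=0,\ x(t)\in B_l)$, and put

$$
N_l=\int_0^TH_l\,dn_1,\qquad X_l=\int_0^TH_l\,x\,dn_1,\qquad D_l=\int_0^TH_l\,dt .
$$

Then $\tilde\theta_T=(\tilde\omega,\tilde\alpha)'$ solves the two linear equations

$$
\tilde\omega N_l+\tilde\alpha X_l=D_l,\qquad l=1,2. \tag{2.6}
$$

Statistics are given arbitrary values whenever they are undefined.

## 3 Local renewal theory and detectability

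### 3.1 The intensity at a given time

Our first result concerns one market. Let $b=\kappa\,\mathbb E[\zeta]$ and $\bar x(h)=\int\min(x,h)\,\pi(dx)$.

**Theorem 3.1 (Strong renewal theorem).** *Under Assumption 2.1, for every state $z$ and every bounded continuous $\varphi$,*

$$
t^{1-\kappa}\,\mathbb E_z[\lambda(t)\varphi(a(t))]\to b\,\pi(\varphi),\qquad
t^{1-\kappa}\,\mathbb P_z(a(t)\le h)\to b\,\bar x(h)
$$

*as $t\to\infty$. Moreover, for all $t>0$,*

$$
\sup_z\,\{\mathbb E_z[\lambda(t)]+\mathbb P_z(a(t)\le h)\}\le K(1+t)^{\kappa-1}. \tag{3.1}
$$

Thus the law $n(T)\approx\zeta T^\kappa$ may be differentiated after taking expectations. For $\rho\ge0$, define

$$
v(T)=b_1b_2\,\bar x_2(h)\times
\begin{cases}T^\rho/\rho,&\rho>0,\\ \log T,&\rho=0.\end{cases}
$$

For two independent markets, $\mathbb E_z[J(T)]=\int_0^T\mathbb E_z[\lambda_1(t)]\,\mathbb P_z(I(t)=1)\,dt$. Hence

$$
\begin{aligned}
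&\sup_z\mathbb E_z[J(\infty)]<\infty &&\text{if }\rho<0,\\
&\mathbb E_z[J(T)]\sim v(T),\qquad \sup_z\mathbb E_z[J(T)]\le Kv(T)\ \ (T\ge2) &&\text{if }\rho\ge0 .
\end{aligned}\tag{3.2}
$$

### 3.2 The threshold

The negative part of our main result covers much more than (2.3). By a *bounded spillover* we mean any law $\tilde{\mathbb P}$ that has the initial distribution of $\mathbb P^0$ and under which market $j$ has intensity $e^{g_j(t)}\lambda_j(t)$. Here $g_1,g_2$ are predictable and bounded by a constant, and $g_j(t)=0$ unless the other market has traded during $[t-h,t)$. The spillover may run in both directions and may depend on the entire history.

**Theorem 3.2 (Detectability).** *Let Assumption 2.1 hold.*

*(i) If $\kappa_1+\kappa_2<1$, every bounded spillover $\tilde{\mathbb P}$ is equivalent to $\mathbb P^0$ as a law on the whole half-line. Under both laws, the total number of coincidences is almost surely finite.*

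*(ii) If $\kappa_1+\kappa_2\ge1$, then $C(T)\to\infty$ almost surely under $\mathbb P^\delta$, for every $\delta$. With $\hat J(T)$ based on $\tilde\theta_T$,*

$$
\tilde\theta_T\to\theta_1\quad\text{and}\quad\hat\delta_T\to\delta\qquad\mathbb P^\delta\text{-almost surely}.
$$

*In particular, $|\tau_T|\to\infty$ almost surely if $\delta\ne0$.*

In case (i), a test whose size stays bounded away from one cannot have power tending to one against any bounded spillover, however strong. This applies to every bootstrap test as well. By equivalence, the single-market estimators keep their rate in (2.2) under $\tilde{\mathbb P}$. Each market can therefore be estimated to arbitrary precision while the link between them remains unknown.

The threshold lies well inside the stationarity region; see Table 1. For two markets with the same $\alpha$ it is

$$
\alpha=\Gamma(3/2)^{-2}=4/\pi\simeq1.27 .
$$

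This happens to be the value in the exponential design with $\kappa=0.5$ in the simulations of CRV.

**Table 1.** *Parameter pairs with $\kappa_1+\kappa_2=1$. Raising either $\alpha_j$ makes spillovers undetectable.*

| $(\kappa_1,\kappa_2)$ | (0.1, 0.9) | (0.2, 0.8) | (0.3, 0.7) | (0.4, 0.6) | (0.5, 0.5) |
|---|---|---|---|---|---|
| $\alpha_1$ | 1.65 | 1.53 | 1.43 | 1.35 | 1.27 |
| $\alpha_2$ | 1.04 | 1.09 | 1.15 | 1.21 | 1.27 |

*Remark 3.1 (Several markets).* Consider $d$ independent markets, and cut time into windows of equal length. Almost surely, infinitely many windows contain a trade from every market if $\sum_j(1-\kappa_j)\le1$, and only finitely many do otherwise. The second claim follows from (3.1) and the Borel–Cantelli lemma. The first follows from Steps 1–3 in the proof of Lemma B.1, with $Q$ taken to be the product law and $A(t)$ requiring only two trades per market. Five markets with a common tail index thus need $\kappa\ge4/5$.

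*Remark 3.2 (Form of the spillover).* Part (i) concerns changes of the intensity by a bounded factor. Adding a constant to the intensity of a dormant market changes it by an unbounded factor, and is not covered.

## 4 Inference at and above the threshold

### 4.1 Limit distributions

For $0\le\rho<1$, let $W_\rho$ be the Mittag-Leffler variable with mean one. Its moments are

$$
\mathbb E[W_\rho^k]=\frac{k!\,\Gamma(1+\rho)^k}{\Gamma(1+k\rho)},
$$

so $W_0$ is standard exponential. Let $Z\sim\mathcal N(0,1)$ be independent of $W_\rho$.

**Theorem 4.1 (Null hypothesis and local alternatives).** *Let Assumption 2.1 hold with $\rho\ge0$. Let $\hat J(T)$ be based on either the single-market MLE or $\tilde\theta_T$. Fix $g\in\mathbb R$ and put $\delta_T=g\,v(T)^{-1/2}$. The restrictions of $\mathbb P^{\delta_T}$ and $\mathbb P^0$ to $[0,T]$ are mutually contiguous, and under $\mathbb P^{\delta_T}$,*

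$$
\left(\frac{C(T)}{v(T)},\ \sqrt{v(T)}\,(\hat\delta_T-\delta_T),\ \tau_T\right)
\overset{d}{\to}
\left(W_\rho,\ \frac{Z}{\sqrt{W_\rho}},\ Z+g\sqrt{W_\rho}\right).
$$

*In particular, $\tau_T\overset{d}{\to}\mathcal N(0,1)$ when $\delta=0$. When $\rho=0$, the limit of the estimator is Student's $t$ with two degrees of freedom.*

The test that compares $|\tau_T|$ with normal critical values has the correct asymptotic size, and requires no knowledge of $\rho\ge0$. With $\tilde\theta_T$ it is consistent against every fixed $\delta\ne0$. By contiguity, no estimator has an error of smaller order than $v(T)^{-1/2}$ both at $0$ and at $\delta_T\neq0$, so the rate cannot be improved.

The loss relative to the single-market problem can be severe. If $\kappa_1=\kappa_2=0.6$, the ACD parameters are estimated at rate $T^{0.3}$ and the spillover at rate $T^{0.1}$. The same gap explains why estimation of $\theta_1$ does not affect the limit.

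### 4.2 Which count to fix

CRV hold $n(T)$ fixed in the bootstrap, and explain the validity of this scheme by the fact that the information is asymptotically proportional to $n(T)$. For $\delta$, that role is played by $C(T)$, which is a vanishing fraction of either count. This suggests fixing the number of coincidences and redrawing the exposure. With i.i.d. standard exponential $\varepsilon_i^*$, set

$$
J^*=e^{-\hat\delta_T}\sum_{i=1}^{C(T)}\varepsilon_i^*,\qquad \hat\delta_T^*=\log\frac{C(T)}{J^*},
$$

and let $\mathbb P^*$ denote probability conditional on the data.

**Corollary 4.1.** *In the setting of Theorem 4.1, the bootstrap p-value $\mathbb P^*(\hat\delta_T^*-\hat\delta_T\le\hat\delta_T-\delta_T)$ converges in law to $U[0,1]$.*

## 5 Conclusion

An infinite mean affects inference about a single ACD process through the rate of convergence. For inference about a pair, it can rule out consistency altogether. Spillovers can be learned exactly when the two tail indices sum to at least one. In that case the effective sample size is the number of coincidences, of order $T^{\kappa_1+\kappa_2-1}$ or $\log T$, and the usual score test is valid.

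Like the theory in CRV, our results are for the first-order model with exponential innovations. They do not cover the ACD(1,1) model fitted in their application. For fixed $\delta\ne0$ we prove consistency but not a limit law. We also leave open the behavior of the recursive schemes of CRV when they are applied to $\hat\delta_T$.

# Appendix: Proofs and Auxiliary Results

## A Local renewal theory

In this section there is one market. We write $\mathbb P_x$ for $\mathbb P_z$ with $z=(\omega+\alpha x,0)$, that is, for the law of (2.1) with $x_0=x$. Fix $s\in(0,\kappa)$. Since $\alpha^s\Gamma(1+s)<1$, there are $q<1$ and $x_*\ge1$ such that

$$
\mathbb E_x[x_1^s]=\Gamma(1+s)(\omega+\alpha x)^s\le qx^s\qquad\text{for }x\ge x_*. \tag{A.1}
$$

### A.1 Cycles

Let $e_1,e_2,\dots$ be i.i.d. standard exponential and independent of the durations. Call duration $i$ a *reset* if $e_i>\alpha x_{i-1}\varepsilon_i/\omega$. Put $r(x)=\omega/(\omega+\alpha x)$. Given the past, the probability that duration $i$ is a reset and lies in $dy$ is

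$$
\psi_i^{-1}e^{-y/\psi_i}\,e^{-\alpha x_{i-1}y/(\omega\psi_i)}\,dy=r(x_{i-1})\,\omega^{-1}e^{-y/\omega}\,dy. \tag{A.2}
$$

Let $N$ be the first $i\ge1$ such that duration $i+1$ is a reset. By (A.1) the chain visits $[0,x_*]$ infinitely often, so $N<\infty$ almost surely. By (A.2), the durations after $t_N$ have law $\mathbb P_0$ and are independent of $(N,x_1,\dots,x_N)$. Repeating the construction cuts the sequence into cycles, which are i.i.d. from the second onwards.

Write $S(\varphi)=\sum_{i\le N}\varphi(x_i)$. The occupation measure of a cycle is invariant for the chain (Nummelin, 1984, Ch. 5), so

$$
\mathbb E_0[S(\varphi)]=\mathbb E_0[N]\,\pi(\varphi),\qquad \mathbb E_0[N]=1/\pi(r)<\infty. \tag{A.3}
$$

Define the densities $u$ and $g$ by

$$
u_z(t,\varphi)\,dt=\mathbb E_z\sum_{i\ge1}\varphi(x_i)\mathbb I(t_i\in dt),\qquad
g_x(t,\varphi)\,dt=\mathbb E_x\sum_{i\le N}\varphi(x_i)\mathbb I(t_i\in dt).
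$$

By the definition of the intensity, $u_z(t,\varphi)=\mathbb E_z[\lambda(t)\varphi(a(t))]$. This is continuous in $t>0$ for bounded continuous $\varphi$, and $g_x(t,1)\le u_x(t,1)\le1/\omega$. The density of $t_N$ is $f_x=g_x(\cdot,r)$. Statements about densities below hold outside a Lebesgue null set, and extend to all $t$ for $u$ by continuity.

The key estimate is the following lemma, which is proved in Section A.3.

**Lemma A.1.** *For $t\ge2$, with $K$ independent of $x$:*

*(a) $f_x(t)\le K/t$ and $g_x(t,1)\le Kt^{-1}\log t$;*

*(b) $f_x(t)=o(1/t)$ for each fixed $x$;*

*(c) $f_0(t)\le Kt^{-1-\kappa}$ and $g_0(t,1)\le Kt^{-1-\kappa}\log t$.*

### A.2 Proof of Theorem 3.1

Let $F$ be the law of $t_N$ under $\mathbb P_0$, and let $U_F=\sum_{k\ge0}F^{*k}$ be its renewal measure. By the strong law, $n(T)$ divided by the number of cycles completed by time $T$ tends to $\mathbb E_0[N]$. By (2.2), the number of cycles divided by $T^\kappa$ therefore converges in law to $\zeta/\mathbb E_0[N]$. By inversion, the sum of $k$ cycle lengths divided by $k^{1/\kappa}$ has a positive $\kappa$-stable limit. The classical theory (Feller, 1971, XIII.6 and XIV.3) gives, for some $c>0$,

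$$
F(t,\infty)\sim ct^{-\kappa},\qquad U_F[0,t]\sim t^\kappa\,\mathbb E[\zeta]/\mathbb E_0[N].
$$

We use the following form of the strong renewal theorem for independent increments (Caravenna and Doney, 2019; the condition is due to Doney, 1997). *If $F$ is non-arithmetic, $F(t,\infty)\sim ct^{-\kappa}$ with $0<\kappa<1$, and $F(t,t+1]=O(t^{-1-\kappa})$, then $U_F(t,t+\Delta]\sim\Delta\kappa\,U_F[0,t]/t$ for every $\Delta>0$.* Its hypotheses hold by Lemma A.1(c).

The renewal density is $\bar u=\sum_{k\ge1}f_0^{*k}=f_0+U_F*(f_0*f_0)$. The function $f_0*f_0$ is continuous and bounded by $K(1+t)^{-1-\kappa}$, so it is directly Riemann integrable. In $\int(f_0*f_0)(y)\,U_F(t-dy)$, the range $y>t/2$ contributes $O(1/t)$. On the range $y\le t/2$, we apply the cited theorem to upper and lower Riemann sums. This gives

$$
\bar u(t)\sim b\,t^{\kappa-1}/\mathbb E_0[N],\qquad \bar u(t)\le K(1+t)^{\kappa-1}.
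$$

Splitting a convolution at $t/2$ proves two elementary facts. Suppose that $|k_1(t)|\le K(1+t)^{\kappa-1}$.

- If $\int|k_2|\le K$ and $|k_2(t)|\le K/(1+t)$, then $|k_1*k_2(t)|\le K'(1+t)^{\kappa-1}$, where $K'$ depends only on $K$ and $\kappa$.
- If in addition $t^{1-\kappa}k_1(t)\to c$ and $k_2(t)=o(1/t)$, then $t^{1-\kappa}k_1*k_2(t)\to c\int k_2$.

We apply these facts, with Lemma A.1, first to

$$
u_0(\cdot,\varphi)=g_0(\cdot,\varphi)+\bar u*g_0(\cdot,\varphi),
$$

and then to

$$
u_x(\cdot,\varphi)=g_x(\cdot,\varphi)+u_0(\cdot,\varphi)*f_x .
$$

By (A.3), $\int g_0(t,\varphi)\,dt=\mathbb E_0[N]\pi(\varphi)$. Hence $t^{1-\kappa}u_x(t,\varphi)\to b\pi(\varphi)$ for each $x$, and $u_x(t,1)\le K(1+t)^{\kappa-1}$ uniformly in $x$.

For a general state $z=(\psi,a)$, condition on the first waiting time. Its density $p(y)=\psi^{-1}e^{-y/\psi}$ is at most $\min(1/\omega,1/y)$, and

$$
u_z(t,\varphi)=p(t)\varphi(a+t)+\int_0^tp(y)\,u_{a+y}(t-y,\varphi)\,dy .
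$$

The uniform bound follows from the first fact above. The limit follows by dominated convergence on $y\le t/2$, because the remaining range is exponentially small for fixed $z$.

Finally, for $t>h$, decompose according to the last event before $t$:

$$
\mathbb P_z(a(t)\le h)=\int_0^hu_z(t-y,\varphi_y)\,dy,\qquad \varphi_y(x)=e^{-y/(\omega+\alpha x)} .
$$

By stationarity $\pi(\varphi_y)=\pi(y,\infty)$, whose integral over $(0,h)$ is $\bar x(h)$. The remaining claims follow. $\square$

### A.3 Auxiliary cycle lemmas

The sequence $x_1,\dots,x_N$ is a Markov chain that is killed at state $x$ with probability $r(x)$. For $\varphi\ge0$, put $G\varphi(y)=\mathbb E[S(\varphi)\mid x_1=y]$. Expanding the power and using the Markov property gives Kac's moment inequality,

$$
\mathbb E[S(\varphi)^k\mid x_1=y]\le k!\,\|G\varphi\|_\infty^{k-1}\,G\varphi(y). \tag{A.4}
$$

For $w\ge1$, define $\chi_w(x)=(x/w)\mathbb I(x\le4w)$ and $\mu_x(w)=\mathbb E_x[S(\chi_w)]+1/w$.

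**Lemma A.2.** *Uniformly in $w\ge1$ and $x\ge0$,*

$$
\|Gr\|_\infty\le1,\qquad\|G\chi_w\|_\infty\le K,\qquad\|G\mathbb I_{[0,4w]}\|_\infty\le K(1+\log w),
$$

*and $\mu_x(w)\le K$, $\mu_0(w)\le Kw^{-\kappa}$. For fixed $x$, $\mu_x(w)\to0$ as $w\to\infty$.*

*Proof.* The chain is killed once, so $Gr=1$. In particular, $G\mathbb I_{[0,x_*]}\le1/r(x_*)$.

Let $L(x)=y/(1+y)$ with $y=(x/w)^s$. For $x\ge x_*$, Jensen's inequality and (A.1) give

$$
L(x)-\mathbb E_x[L(x_1)]\ge\frac{y}{1+y}-\frac{qy}{1+qy}=\frac{(1-q)y}{(1+y)(1+qy)} .
$$

The right side is non-negative, and it is at least $(1-q)/9$ when $x\in(w,2w]$. For $x<x_*$, the left side is at least $-1$. Assigning the value $L=0$ to the killed state only increases the left side. Summing along the killed chain and using $0\le L\le1$, we obtain

$$
\tfrac{1-q}{9}\,G\mathbb I_{(w,2w]\cap[x_*,\infty)}\le1+G\mathbb I_{[0,x_*]}\le K .
$$

Thus $G\mathbb I_{(w,2w]}\le K$ for all $w\ge1$. Summing over dyadic intervals gives the bounds on $G\chi_w$, $G\mathbb I_{[0,4w]}$ and $\mu_x$.

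By (A.3) and (2.2), $\mathbb E_0[S(\chi_w)]=\mathbb E_0[N]\pi(\chi_w)\le Kw^{-\kappa}$. Finally, $S(\chi_w)\le t_N/w\to0$ almost surely, and $S(\chi_w)$ is bounded in $L^2$ by (A.4). Hence $\mu_x(w)\to0$. $\square$

*Proof of Lemma A.1.* Fix $t\ge2$, $\Delta\in(0,1)$ and $\varphi\in\{r,1\}$. We bound

$$
\mathbb E_x\sum_{i\le N}\varphi(x_i)\,\mathbb I(t\le t_i\le t+\Delta)
$$

by splitting each term according to the largest of $x_1,\dots,x_i$.

Suppose first that the largest is at most 1. Then $i\ge t$. The probability that $i-1\le N$ and $x_1,\dots,x_{i-1}\le1$ is at most $(1-r(1))^{i-2}$. Given the past, $x_i$ has density at most $1/\omega$. These terms therefore contribute at most $K\Delta e^{-t/K}$.

Otherwise the largest lies in $(w,2w]$ for some $w\in\{1,2,4,\dots\}$ with $w\le t+1$, and is attained at some $k\le i$. Replace $\varepsilon_k$ by $2w/\psi_k$, keep all other $\varepsilon_j$ and all $e_j$, and mark the resulting quantities by $+$. Thus $x_k^+=2w$, and the modified path does not depend on $\varepsilon_k$.

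On the event under consideration, $x_j\le x_j^+\le2x_j$ for all $j$, by induction. The change can only remove resets, so $N^+\ge N$. It follows that

$$
k\le i\le N^+,\qquad x_i^+\le4w,\qquad\varphi(x_i)\le2\varphi(x_i^+),\qquad t\le w(V_k+V_k^+),
$$

where

$$
V_k=\sum_{j<k}\chi_w(x_j),\qquad V_k^+=\sum_{j=k}^{N^+}\chi_w(x_j^+).
$$

With the other innovations fixed, $t_i$ is an affine function of $x_k$ with slope at least one. On $(w,2w]$, the conditional density of $x_k$ is at most $p_k=\psi_k^{-1}e^{-w/\psi_k}$. We integrate out $\varepsilon_k$ and sum over $i$. The contribution of level $w$ is then at most

$$
2\Delta\,\frac{w^2}{t^2}\sum_{k\ge1}\mathbb E_x\big[p_k\,\mathbb I(k\le N^+)\,H_k^+\,(V_k+V_k^+)^2\big],
\qquad H_k^+=\sum_{i=k}^{N^+}\varphi(x_i^+)\mathbb I(x_i^+\le4w). \tag{A.5}
$$

The event $\{k\le N^+\}$ is determined by $x_1,\dots,x_{k-1}$ and $e_1,\dots,e_k$, and it implies $k\le N+1$. Given these variables, and on this event, $x_k^+,\dots,x_{N^+}^+$ is the killed chain started at $2w$. By (A.4), Lemma A.2 and the Cauchy–Schwarz inequality, the conditional expectation of $H_k^+(V_k+V_k^+)^2$ is at most $K\ell(w)(1+V_k^2)$. Here $\ell(w)=1$ if $\varphi=r$, and $\ell(w)=1+\log w$ if $\varphi=1$.

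The exponential density is decreasing, so

$$
p_k\le\frac2w\,\mathbb P(w/2<x_k\le w\mid\text{past})\le\frac4w\,\mathbb E[\chi_w(x_k)\mid\text{past}] .
$$

Both $V_k$ and the event $\{k\le N+1\}$ are determined by the past before step $k$. Therefore

$$
\mathbb E_x\sum_{k\le N+1}p_k(1+V_k^2)\le\frac4w\,\mathbb E_x\Big[\big(S(\chi_w)+\chi_w(x_{N+1})\big)\big(1+S(\chi_w)^2\big)\Big]\le\frac{K\mu_x(w)}{w}.
$$

The last step uses (A.4) and the fact that $x_{N+1}$ is independent of $S(\chi_w)$ and has mean $\omega$.

Insert these bounds in (A.5), divide by $\Delta$, and let $\Delta\to0$. We obtain

$$
g_x(t,\varphi)\le Ke^{-t/K}+\frac{K}{t^2}\sum_{w\le t+1}\ell(w)\,w\,\mu_x(w),
$$

where the sum runs over powers of two. The three statements about $\mu_x$ in Lemma A.2 now give (a), (b) and (c). $\square$

## B Two markets

### B.1 Joint regeneration

Put $M(t)=C(t)-J(t)$, which is a martingale under $\mathbb P^0$. The two markets never trade at the same instant, so the resets of Section A do not restart them jointly. We use a different construction.

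**Lemma B.1.** *Let $\rho\ge0$ and $\delta=0$. On an extension of the probability space there are almost surely finite times $\sigma_0<\sigma_1<\cdots$ such that the vectors*

$$
(Y_k,\eta_k,\xi_k)=\big(\sigma_k-\sigma_{k-1},\ J(\sigma_k)-J(\sigma_{k-1}),\ M(\sigma_k)-M(\sigma_{k-1})\big),\qquad k\ge1,
$$

*are i.i.d. Moreover, $m=\mathbb E[\eta_1]\in(0,\infty)$, $\mathbb E[\xi_1]=0$, $\mathbb E[\xi_1^2]=m$, and*

$$
U(T):=\sum_{k\ge0}\mathbb P(Y_1+\dots+Y_k\le T)\sim v(T)/m .
$$

*Proof. Step 1: restarting at an arbitrary time.* Consider one market, and compare the laws of the future event times under $z=(\psi,a)$ and under $o=(\omega,0)$. They differ only through the first two waiting times $y$ and $x$. With $\psi'=\omega+\alpha(a+y)$ and $\psi''=\omega+\alpha y\le\psi'$,

$$
\frac{d\mathbb P_z}{d\mathbb P_o}
=\frac{\omega}{\psi}\,e^{y(1/\omega-1/\psi)}\cdot\frac{\psi''}{\psi'}\,e^{x(1/\psi''-1/\psi')}
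\ge\frac{\omega}{\psi}\cdot\frac{\omega}{\omega+\alpha a}. \tag{B.1}
$$

Let $Q$ be the law of two independent markets started at their states $o$, conditioned on the second event of market 1 preceding the first event of market 2. Let $A(t)$ be the event that each market trades at least twice in $(t-2h,t]$, while market 2 does not trade in $(t-h,t]$.

On $A(t)$, each market has $\psi\le\omega+2\alpha h$ and $a\le2h$ at time $t$. By (B.1) there is a constant $p_\circ>0$ such that $\mathbb P_z\ge p_\circ Q$ for all such pairs of states $z$. The density $dQ/d\mathbb P_z$ depends on the future only through the first two events of each market.

*Step 2: cycles.* Let $z_k$ be the pair of states at time $2kh$, and let $U_1,U_2,\dots$ be independent uniform variables. Call $2kh$ a *regeneration time* if $A(2kh)$ occurs and $U_k\le p_\circ\,dQ/d\mathbb P_{z_k}$, with the density evaluated at the events after $2kh$.

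Let $\mathcal G_k$ be generated by the history up to $2kh$ and by $U_1,\dots,U_{k-1}$. For $E\in\mathcal G_k$ and any set $D$ of futures,

$$
\mathbb P(E,\ 2kh\text{ is a regeneration time},\ \text{future}\in D)=p_\circ\,\mathbb P(E\cap A(2kh))\,Q(D). \tag{B.2}
$$

On $A(2kh)$, both markets have traded twice since time $2(k-1)h$. The earlier regeneration times are therefore determined by $\mathcal G_k$. Hence, at each of the successive regeneration times $\sigma_0,\sigma_1,\dots$, the future has law $Q$ and is independent of the past. The later regeneration times are a fixed function of this future and of the later uniform variables. Indeed, on $A(t)$ the states at $t$ are determined by the events in $(t-2h,t]$.

After a regeneration time, $I(t)=0$ until market 2 next trades. By then market 1 has traded twice, so $\lambda_1$ no longer depends on earlier events. Thus $\eta_k$ and $\xi_k$ are functions of the events in $(\sigma_{k-1},\sigma_k]$, and the vectors in the lemma are i.i.d. as long as the cycles are finite. Accordingly, under $Q$ we set $I(t)=0$ before the first event of market 2.

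*Step 3: the cycles are finite.* For each market, decompose its part of $A(t)$ according to its second-to-last event. The probability takes the form $\int_0^{2h}u_z(t-y,\varphi_y)\,dy$, where $0\le\varphi_y\le1$ is continuous, and positive for $y>h$. Theorem 3.1 and independence give

$$
\mathbb P_z(A(t))\sim c_At^{\rho-1},\qquad\sup_z\mathbb P_z(A(t))\le Kt^{\rho-1},
$$

with $c_A>0$ independent of $z$.

The conditioning event in $Q$ is decided at the first event of market 2, and the time of that event has an exponential tail. Apply the strong Markov property at that time. Dominated convergence and (3.2) give

$$
Q(A(t))\sim c_At^{\rho-1},\qquad\mathbb E_Q[J(T)]\sim v(T).
$$

By (B.2), $U(T)=1+p_\circ\sum_{1\le k\le T/2h}Q(A(2kh))$. Hence $v(T)/U(T)$ converges to some $m'\in(0,\infty)$. In particular $U(T)\to\infty$, which forces $Y_1<\infty$ almost surely.

Under $\mathbb P_z$, the expected number of regeneration times up to $T$ is $p_\circ\sum_{1\le k\le T/2h}\mathbb P_z(A(2kh))\sim U(T)$. It is also at most $\mathbb P_z(\sigma_0<\infty)\,U(T)$. So $\sigma_0<\infty$ almost surely, for every $z$.

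*Step 4: moments.* Under $Q$, the number of cycles begun by time $T$ has mean $U(T)$. Wald's identity gives, for every $R>0$,

$$
U(T)\,\mathbb E[\min(\eta_1,R)]-R\le\mathbb E_Q[J(T)]\le U(T)\,\mathbb E[\eta_1].
$$

Divide by $U(T)$, and let $T\to\infty$ and then $R\to\infty$. This shows that $m=m'$.

Consequently $J(\sigma_k)/k\to m$ and $J(\infty)=\infty$ almost surely. Since $J$ is the continuous compensator of $C$, the time-change theorem gives a unit-rate Poisson process $\Pi$ such that

$$
M(t)=\Pi(J(t))-J(t). \tag{B.3}
$$

By Anscombe's theorem, $k^{-1/2}M(\sigma_k)\overset{d}{\to}\mathcal N(0,m)$. The same then holds for $k^{-1/2}(\xi_1+\dots+\xi_k)$. For i.i.d. variables, this convergence implies $\mathbb E[\xi_1]=0$ and $\mathbb E[\xi_1^2]=m$ (Kallenberg, 2002, Theorem 5.17). $\square$

### B.2 Proof of Theorem 3.2

Let $\mathcal F_t$ be the history of both markets. A bounded spillover $\tilde{\mathbb P}$ is equivalent to $\mathbb P^0$ on each $\mathcal F_T$, with density

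$$
\Lambda_T=\exp\sum_{j=1}^2\Big\{\int_0^Tg_j\,dn_j-\int_0^T(e^{g_j}-1)\lambda_j\,dt\Big\}.
$$

On the whole half-line, the Lebesgue decomposition is

$$
\tilde{\mathbb P}(E)=\mathbb E^0[\Lambda_\infty\mathbb I_E]+\tilde{\mathbb P}\big(E\cap\{\limsup\Lambda_T=\infty\}\big); \tag{B.4}
$$

see Jacod and Shiryaev (2003, Ch. III).

*Proof of (i).* Let $R(t)$ be the sum of $C(t)+J(t)$ and the same expression with the markets interchanged. If $|g_j|\le\bar g$, then for $T\ge t$,

$$
|\log\Lambda_T-\log\Lambda_t|\le e^{\bar g}\,(R(T)-R(t)). \tag{B.5}
$$

By the Markov property and (3.2), there is a constant $K_0$ such that $\mathbb E^0[R(\infty)-R(t)\mid\mathcal F_t]\le K_0$ for all $t$. In particular, $R(\infty)<\infty$ almost surely under $\mathbb P^0$.

The event $E_t=\{R(\infty)-R(t)\le2K_0\}$ has conditional $\mathbb P^0$-probability at least $1/2$ given $\mathcal F_t$. By (B.4) and (B.5),

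$$
\tilde{\mathbb P}(R(\infty)<\infty\mid\mathcal F_t)\ge\mathbb E^0\big[(\Lambda_\infty/\Lambda_t)\mathbb I_{E_t}\mid\mathcal F_t\big]\ge\tfrac12\exp(-2K_0e^{\bar g}).
$$

The lower bound is a positive constant. Lévy's zero–one law therefore gives $R(\infty)<\infty$ almost surely under $\tilde{\mathbb P}$ as well. By (B.5), $\Lambda_T$ converges to a limit in $(0,\infty)$ under both laws. Equivalence follows from (B.4).

*Proof of (ii).* Under $\mathbb P^\delta$, the compensator of $C$ is $e^\delta J$. On $\{J(\infty)<\infty\}$, both $C(\infty)$ and $\limsup\Lambda_T$ are thus finite almost surely. This event is $\mathbb P^0$-null by Lemma B.1, and so it is $\mathbb P^\delta$-null by (B.4). The strong law for the time-changed Poisson process gives $C(T)\to\infty$ and $C(T)/J(T)\to e^\delta$ almost surely.

It remains to treat $\tilde\theta_T$. We first show that $D_l\to\infty$, using the long silences of market 2.

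For that market, $t_n/\max_{i\le n}x_i$ is tight, by (2.2) and the Fréchet limit for the maximum. Hence $\liminf_it_i/x_i<\infty$ almost surely. Given the past, $x_{i+1}>Rt_i$ has probability at least $\exp\{-Rt_i/(\alpha_2x_i)\}$. By the conditional Borel–Cantelli lemma, this happens infinitely often for every constant $R>0$.

Condition on the path of market 2, and fix $R\ge1$. There are then infinitely many disjoint intervals $(t,t+Rt/2)$, with $t\to\infty$, on which $I=0$. On each of them market 1 follows (2.1). For large $t$ it starts from a state with $\psi,a\le(1+\alpha_1)t$.

From such a state, let $\nu$ be the first index with $x_\nu\le x_*$. By (A.1) and the subadditivity of $y\mapsto y^s$,

$$
\mathbb E_z[t_\nu^s]\le\sum_{i\ge1}\mathbb E_z[x_i^s\,\mathbb I(i\le\nu)]\le\frac{\mathbb E_z[x_1^s]}{1-q}\le Kt^s .
$$

For a sufficiently large $R$, we therefore have $t_\nu\le Rt/4$ with probability at least $1/2$. After that, with probability bounded away from zero, the next duration lies in $B_l$ and the one following it exceeds 1. Each interval thus adds at least 1 to $D_l$ with conditional probability bounded away from zero. Hence $D_l\to\infty$ almost surely.

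Now

$$
\omega_1N_l+\alpha_1X_l-D_l=\int_0^TH_l\,(\psi_1\,dn_1-dt) \tag{B.6}
$$

is a martingale under $\mathbb P^\delta$. Its predictable variation is $\int_0^TH_l\psi_1\,dt\le KD_l$, so it is $o(D_l)$ almost surely. Since $0\le X_l\le3N_l$, the ratio $D_l/N_l$ is eventually bounded above and away from zero. Dividing (2.6) by $N_l$ gives a linear system with bounded coefficients and determinant $X_2/N_2-X_1/N_1\ge1$. Therefore $\tilde\theta_T\to\theta_1$.

Finally, for $\theta'$ near $\theta_1$, the ratio $(\omega_1+\alpha_1x)/(\omega'+\alpha'x)$ is within $K\|\theta'-\theta_1\|$ of one, uniformly in $x\ge0$. With $\hat J$ evaluated at $\theta'$, this gives

$$
|\hat J(T)/J(T)-1|\le K\|\theta'-\theta_1\|. \tag{B.7}
$$

Hence $C(T)/\hat J(T)\to e^\delta$ and $\hat J(T)\to\infty$, which proves (ii). $\square$

### B.3 Proof of Theorem 4.1

We begin under $\mathbb P^0$. Write $v=v(T)$ and $k_T=v/m$, and define

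$$
B_T(t)=v^{-1/2}\sum_{k\le k_Tt}\xi_k,\qquad S_T(t)=T^{-1}\sum_{k\le k_Tt}Y_k .
$$

The Laplace transform of $U$ is $(1-\mathbb E[e^{-sY_1}])^{-1}$. By Lemma B.1 and Karamata's theorem, for $s>0$ and $y\in\mathbb R$,

$$
k_T\,\mathbb E[1-e^{-sY_1/T}]\to\frac{s^\rho}{\Gamma(1+\rho)},\qquad
k_T\,\mathbb E[1-e^{iy\xi_1/\sqrt v}]\to\frac{y^2}2 .
$$

As in Resnick and Greenwood (1979), the cross term is negligible. By the Cauchy–Schwarz inequality and dominated convergence,

$$
\big|\mathbb E[(1-e^{iy\xi_1/\sqrt v})(1-e^{-sY_1/T})]\big|
\le\frac{|y|}{\sqrt v}\,\mathbb E[\xi_1^2(1-e^{-sY_1/T})]^{1/2}\,\mathbb E[1-e^{-sY_1/T}]^{1/2}=o(1/v).
$$

Hence the finite-dimensional distributions of $(B_T,S_T)$ converge in $\mathbb R\times[0,\infty]$ to those of an independent pair $(B,S)$. Here $B$ is a standard Brownian motion, and $S$ is a subordinator with Laplace exponent $s^\rho/\Gamma(1+\rho)$. For $\rho=0$, this means that $S$ equals zero until a standard exponential time and is infinite afterwards. In all cases $\mathbb P(S(t)=1)=0$, and the time at which $S$ passes level one has the law of $W_\rho$.

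Let $\nu(T)$ be the number of cycles completed by time $T$. Then $\nu(T)\ge k$ exactly when $\sigma_0+Y_1+\dots+Y_k\le T$. Since $B_T$ is tight by Donsker's theorem,

$$
(B_T,\ \nu(T)/k_T)\overset{d}{\to}(B,W_\rho),
$$

with independent components.

By the strong law, both $J(\sigma_{\nu(T)})$ and $J(T)$ equal $m\nu(T)+o_p(v)$. By (B.3) and the functional central limit theorem for $\Pi$, it follows that $M(T)-M(\sigma_{\nu(T)})=o_p(\sqrt v)$. Since $M(\sigma_{\nu(T)})/\sqrt v=B_T(\nu(T)/k_T)+o_p(1)$, we conclude that

$$
\big(J(T)/v,\ M(T)/\sqrt v\big)\overset{d}{\to}\big(W_\rho,\ \sqrt{W_\rho}\,Z\big). \tag{B.8}
$$

Next, both estimators of $\theta_1$ have error $O_p(T^{-\kappa_1/2})$. For the MLE this is (2.2). For $\tilde\theta_T$, the martingale (B.6) has variance at most $K\int_0^T\mathbb E[\lambda_1(t)]\,dt\le KT^{\kappa_1}$, by (3.1). Moreover, by the ergodic theorem,

$$
D_l\ge\sum_{i\le n_1(T)}x_{1,i}\,\mathbb I(x_{1,i-1}\in B_l)-KJ(T)=(c_l+o_p(1))\,n_1(T)
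$$

for some $c_l>0$. Here we used $v=o(T^{\kappa_1})$, which holds because $\kappa_2<1$. Thus $1/D_l$ and $1/N_l$ are $O_p(T^{-\kappa_1/2}\cdot T^{-\kappa_1/2})$, and the claim follows from (2.6) and (B.6). By (B.7),

$$
\hat J(T)-J(T)=O_p(v\,T^{-\kappa_1/2})=o_p(\sqrt v).
$$

Together with (B.8), this proves the theorem for $g=0$.

For general $g$, (2.4) and (B.8) give, under $\mathbb P^0$ and jointly with (B.8),

$$
\log\Lambda_T=\frac{gM(T)}{\sqrt v}-\frac{g^2J(T)}{2v}+o_p(1)\overset{d}{\to}g\sqrt{W_\rho}\,Z-\tfrac12g^2W_\rho .
$$

The exponential of the limit is positive and has conditional mean one given $W_\rho$. Le Cam's first lemma gives mutual contiguity. By his third lemma, the effect of passing to $\mathbb P^{\delta_T}$ is to leave the law of $W_\rho$ unchanged and to replace $Z$ by $Z+g\sqrt{W_\rho}$. The stated limits follow from (2.5). Finally, $2W_0$ is chi-squared with two degrees of freedom, so $Z/\sqrt{W_0}$ has the $t_2$ distribution. $\square$

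### B.4 Proof of Corollary 4.1

Given $C(T)=k$, the variable $\sqrt k\,(\hat\delta_T^*-\hat\delta_T)$ equals $-\sqrt k\log(k^{-1}\sum_{i\le k}\varepsilon_i^*)$. Its distribution function depends only on $k$, and converges uniformly to the standard normal distribution function $\Phi$ as $k\to\infty$. By Theorem 4.1, $C(T)\to\infty$ in probability and $\sqrt{C(T)}\,(\hat\delta_T-\delta_T)\overset{d}{\to}Z$. The p-value therefore converges in law to $\Phi(Z)$, which is uniform. $\square$
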